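\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{\textbf{Sharp Gaussian Phase Transitions for Heavy-Ball-Based Hard Thresholding Pursuit in the Sparse Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Heavy-ball-based hard thresholding pursuit (HBHTP) has a stepsize $\alpha$ and a momentum $\beta$, and reduces to hard thresholding pursuit when $\beta=0$. We study it from the zero initial point, with $m\sim ck\log(n/k)$ noiseless Gaussian measurements of a $k$-sparse signal that is independent of the matrix, as $k\to\infty$ and $n/k\to\infty$. For a range of parameters, we prove that the iterates follow a two-dimensional recursion as long as three explicit inequalities hold. We then obtain two sharp constants. First, consider the value of $c$ above which every fixed signal is recovered to any prescribed accuracy in a bounded number of iterations. It is at least $2\sqrt2$ for all $\alpha>0$ and $0\le\beta\le1$, and it equals $2\sqrt2$ for $\beta=0$ and $1/\sqrt2\le\alpha\le0.97$. Second, let the nonzero entries be Gaussian, and let $(\alpha,\beta)$ lie in an explicit region containing $(3/4,0)$ and $(1,1/4)$. Then recovery is exact for every $c>c_G=0.726\ldots$, while for $c$ slightly below $c_G$ the error stays large for any bounded number of iterations. The corresponding constant of $\ell_1$-minimization is $2$ in both cases.

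\section{Introduction}

Let $x\in\mathbb R^n$ have at most $k$ nonzero entries, and let $y=Ax$, where $A$ is an $m\times n$ matrix with $m\ll n$. Hard thresholding algorithms try to recover $x$ through the problem
\[
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.
\]
The basic ones are iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit (HTP) \cite{Fou}, which solves a least-squares problem at each iteration. Sun, Zhou, Zhao and Meng \cite{SZZM} added a heavy-ball term to HTP and obtained HBHTP. Their guarantee holds under $\delta_{3k}<1/\sqrt3$, the restricted isometry condition already known for HTP. Their evidence that momentum allows recovery from fewer measurements comes from empirical phase transition curves on Gaussian matrices. This leaves two questions: where is the phase transition, and does momentum move it?

We first recall what is known. For Gaussian matrices and $k/n\to0$, $\ell_1$-minimization has its transition at $m\sim2k\log(n/k)$, whatever the magnitudes of the $k$ nonzero entries \cite{ALMT,DT}. For orthogonal matching pursuit, about $2k\log(n-k)$ measurements suffice \cite{FR}. Approximate message passing has an exact state evolution \cite{BM}, which has been extended to sublinear sparsity \cite{Tak}. For hard thresholding algorithms, the transitions have been measured in large experiments \cite{BT,MD}. The theory gives sufficient conditions, obtained from restricted isometry constants \cite{BCTT,Fou} or from fixed points \cite{CT}, and these are far from the observed curves. The results of \cite{BFH} for a fixed signal do not identify the constant. The recent analysis of momentum in \cite{MM} concerns the rate of convergence. We know of no sharp constant in the literature for HTP or HBHTP on fixed signals with general magnitudes.

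The purpose of this paper is to find such constants. We take $m\sim ck\log(n/k)$ with $k,n/k\to\infty$. In the usual coordinates $\delta=m/n$ and $\rho=k/m$, this is the curve $\rho\sim1/(c\log(1/\delta))$ as $\delta\to0$. Measurements are noiseless, the parameters are fixed, and the algorithm starts from zero. As in the experiments of \cite{SZZM}, success means reaching a prescribed relative error within a bounded number of iterations. The results are as follows.

\begin{itemize}
\item Under explicit conditions, the supports and residuals of HBHTP follow a two-dimensional recursion in which neither $\alpha$ nor $\beta$ appears (Theorem \ref{thm-se}).
\item The best constant that any $\alpha>0$ and $\beta\in[0,1]$ achieve for all fixed signals is exactly $2\sqrt2$, and it is attained with $\beta=0$ (Corollary \ref{cor-main}). So momentum does not improve this constant, and the whole family loses a factor of at least $\sqrt2$ to $\ell_1$-minimization. For HTP with unit stepsize we only locate the constant in $[2\sqrt2,2.94]$.
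\item For Gaussian nonzero entries, the signal class used in \cite{SZZM}, the constant is $0.726\ldots$ throughout the parameter region \eqref{region} (Theorem \ref{thm-gauss}). Here $\ell_1$-minimization needs about $2.75$ times as many measurements.
\end{itemize}

The mechanism is the following. The algorithm fills every unused position of its support with a false index. These columns are chosen for their correlation with the residual, so in the next least-squares step they absorb a fixed fraction of the missing signal. We compute this fraction exactly. The probabilistic tool is sequential Gaussian conditioning, which is due to Bolthausen \cite{Bol} and was used for message passing in \cite{BM,Tak} and for thresholding decoders in \cite{JB}. What is added here is the solution of the least-squares steps and the control of all previously discarded columns.

Section \ref{sec-pre} states the algorithm and the facts on Gaussian matrices that we need. Section \ref{sec-an} derives the recursion. The phase transitions are established in Section \ref{sec-pt}, and Section \ref{sec-con} concludes.

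\section{Preliminary and algorithm}\label{sec-pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The vector $z_\Omega$ agrees with $z$ on $\Omega$ and is zero elsewhere, $\mathbf 1_\Omega$ is the indicator of $\Omega$, and $\mathcal L_k(z)$ indexes the $k$ largest magnitudes of $z$. Ties always go to the smaller index. The columns of $A$ are $A_j$, and $A_\Omega$ is a column submatrix.

Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries, and
\begin{equation}\label{regime}
k\to\infty,\qquad \frac nk\to\infty,\qquad \frac{m}{k\log(n/k)}\to c\in(0,\infty).
\end{equation}
We put
\[
t=2/c,\qquad \tau=\sqrt{t/k},\qquad \kappa(a)=a/(1+a).
\]
``With high probability'' (w.h.p.) means with probability tending to one. A vector or matrix is $o(1)$ if its norm tends to zero.

The signal is deterministic unless stated otherwise, and we scale it so that $\|x\|=1$. Fix a set $S\supseteq\operatorname{supp}(x)$ with $|S|=k$. Its indices are \emph{true}, and all others are \emph{false}. A set $\Omega\subseteq S$ is \emph{negligible} if $|\Omega|=o(k)$ and $\|x_\Omega\|=o(1)$.

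Let $X_i=\sqrt k\,|x_i|$. The signals have \emph{profile} $F$ if the empirical distribution of $(X_i)_{i\in S}$ converges weakly to the distribution function $F$. The mean of $X_i^2$ is one, so every sequence of signals has a subsequence with a profile. For $s>0$ define
\begin{equation}\label{Psi}
G(s)=\int_{[0,s]}v^2\,dF(v),\qquad H(s)=\frac{tG(s)}{s^2},\qquad \Psi_t(s)=H(s)\bigl(1+\kappa(tF(s))\bigr).
\end{equation}

\subsection{Algorithm}

Algorithm 1 is the method of \cite{SZZM}, with the iteration counter shifted by one.

\begin{algorithm}[h]
\caption{HBHTP from the zero initial point}
Given $(A,y,k)$, $\alpha>0$ and $\beta\ge0$, put $x^{-1}=x^0=0$ and $S^0=\emptyset$. For $p=0,1,\ldots$:
\begin{itemize}
\item[S1.] Compute $r^p=y-Ax^p$ and $u^p=x^p+\alpha A^Tr^p+\beta(x^p-x^{p-1})$.
\item[S2.] Put $S^{p+1}=\mathcal L_k(u^p)$, and let $x^{p+1}$ minimize $\|y-Az\|$ over the vectors $z$ supported on $S^{p+1}$.
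\end{itemize}
\end{algorithm}

We write $M_p=S\setminus S^p$ for the set of missed indices, and $\hat r^p=r^p/\|r^p\|$.

\begin{Def}\label{def-c}
A constant $c$ is \emph{sufficient} for $(\alpha,\beta)$ if for every $\varepsilon>0$ there is an integer $T$ such that, for every sequence of $k$-sparse unit signals in the regime \eqref{regime}, $\min_{p\le T}\|x^p-x\|\le\varepsilon$ w.h.p. We denote by $c^*(\alpha,\beta)$ the infimum of the numbers $c_0$ such that every $c>c_0$ is sufficient.
\end{Def}

\subsection{Basic lemmas}

\begin{Lem}\emph{\cite{DS}}\label{lem-ds}
Let an $m\times d$ matrix, $d\le m$, have independent $\mathcal N(0,1/m)$ entries, and let $r>0$. With probability at least $1-2e^{-mr^2/2}$, all its singular values are within $\sqrt{d/m}+r$ of $1$.
\end{Lem}

Fix an integer $T$. For $l=0,\ldots,T$, let $J_l$ consist of the $k$ false indices outside $J_0\cup\cdots\cup J_{l-1}$ with the largest $|\langle A_j,r^l\rangle|$. We say that $r^l$ \emph{exposes} these indices. The construction stops if a residual vanishes. By induction,
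\[
S^{l+1}\subseteq S\cup J_0\cup\cdots\cup J_l .
\]
Let $\Lambda=S\cup J_0\cup\cdots\cup J_T$. Changing the sign of a column and of the corresponding coordinate does not affect the algorithm. We may therefore assume that $x\ge0$ and that $\langle A_j,r^l\rangle\ge0$ for $j\in J_l$.

\begin{Lem}\label{lem-exp}
There is a sequence $\varepsilon_n\to0$ such that the following hold w.h.p.
\begin{itemize}
\item[(i)] $\langle A_j,\hat r^l\rangle\ge(1-\varepsilon_n)\tau$ for all $l\le T$ and $j\in J_l$.
\item[(ii)] There is a matrix $Q$ with orthonormal columns, indexed by $\Lambda$, such that
\[
\Bigl\|A_\Lambda-Q-\tau\sum_l\hat r^l\mathbf 1_{J_l}^T\Bigr\|\le\varepsilon_n,\qquad \|Q_{J_l}^T\hat r^q\|\le\varepsilon_n\quad(q\le l).
\]
\end{itemize}
\end{Lem}

\begin{proof}
We reveal $A$ in stages, starting with $A_S$. At stage $l$ the residual $r^l$ is known. Extend $v_0,\ldots,v_{l-1}$ to an orthonormal system $v_0,\ldots,v_l$ whose span contains $r^l$, and let $P_l$ be the projection onto this span. Reveal $\langle A_j,v_l\rangle$ for all false indices not yet exposed. This determines $J_l$ and its signs. Then reveal the columns in $J_l$ completely.

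By rotational invariance, the numbers revealed at stage $l$ are independent $\mathcal N(0,1/m)$ variables, independent of the past. So they may be read from independent vectors $\gamma_j\sim\mathcal N(0,I_{T+1}/m)$, $j\notin S$, drawn in advance. Likewise, for $j\in J_l$ we may write
\[
A_j=P_lA_j+(I-P_l)g_j
\]
with new independent vectors $g_j\sim\mathcal N(0,I_m/m)$. The matrix formed by $A_S$ and the $g_j$ is Gaussian with $O(k)=o(m)$ columns. By Lemma \ref{lem-ds}, it is within $o(1)$ of a matrix $Q$ with orthonormal columns. Moreover $\mathbb E\sum_{j\in J_l}\|P_lg_j\|^2=(l+1)k/m\to0$. This gives the second bound in (ii).

Fix a small $\varepsilon>0$, and note that $m\tau^2/2\sim\log(n/k)$. For a fixed unit vector $w$, the event
\[
|\langle\gamma_j,w\rangle|\ge(1-\varepsilon)\tau,\qquad\|\gamma_j\|\le2\tau
\]
has probability $(k/n)^{(1-\varepsilon)^2+o(1)}\gg k/n$. So w.h.p.\ it holds for at least $(T+1)k$ indices, for each $w$ in a fixed finite $\varepsilon$-net. Hence for every unit $w$, at least $(T+1)k$ indices satisfy $|\langle\gamma_j,w\rangle|\ge(1-3\varepsilon)\tau$. At most $Tk$ of them were exposed before stage $l$. Thus $\langle A_j,\hat r^l\rangle\ge(1-3\varepsilon)\tau$ on $J_l$.

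Next, the chi-squared tail bound gives
\[
\mathbb E\sum_j\|\gamma_j\|^2\,\mathbf 1\{\|\gamma_j\|>(1+\varepsilon)\tau\}\le n\tau^2(k/n)^{(1+\varepsilon)^2+o(1)}\to0 .
\]
Since $\|P_lA_j\|\le\|\gamma_j\|$ on $J_l$, we obtain w.h.p.
\[
\sum_{j\in J_l}\|P_lA_j-\tau\hat r^l\|^2\le t\bigl[(1+\varepsilon)^2+1-2(1-3\varepsilon)\bigr]+o(1)\le9t\varepsilon+o(1).
\]
Letting $\varepsilon\to0$ slowly proves (i) and the first bound in (ii).
\end{proof}

\noindent\textbf{Convention.} From now on we argue deterministically. We take $T$ larger than every iteration number to which Lemma \ref{lem-exp} is applied. We fix any sequence of matrices satisfying that lemma, and pass to a subsequence along which the limits
\[
f_p=\lim|M_p|/k,\qquad\sigma_p=\lim\|x_{M_p}\|\qquad(p\le T)
\]
exist. A property that holds eventually along every such subsequence holds w.h.p.

We identify a vector $v$ supported on $\Lambda$ with $Qv\in\mathbb R^m$. For bounded $v$, Lemma \ref{lem-exp} then reads
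\begin{equation}\label{model}
Av=v+\tau\sum_l\langle\mathbf 1_{J_l},v\rangle\hat r^l+o(1),\qquad (A^Tv)_\Lambda=v+\tau\sum_l\langle\hat r^l,v\rangle\mathbf 1_{J_l}+o(1).
\end{equation}
In particular $y=x+o(1)$. Also $Q^TA_\Lambda=I+N+o(1)$, where $N$ is bounded and strictly block triangular, so that $N^{T+2}=0$. Hence the smallest singular value of $A_\Lambda$ is bounded away from zero.

\section{Analysis of HBHTP}\label{sec-an}

\subsection{The pursuit step}

Call the iterate $x^q$ \emph{standard} if
\[
r^q=\omega_qx_{M_q}+\xi^q+o(1),
\]
where $\omega_q\in(0,1]$ is a constant and $\xi^q$ is supported on $\Lambda\setminus S$ with entries $O(\tau)$. The zero iterate is standard, with $\omega_0=\sigma_0=1$ and $\xi^0=0$. Put
\[
R_q=\omega_q\sigma_q^2,\qquad w_q=\sigma_q^2/\omega_q .
\]
Since $r^q\perp Ax^q$, we have $\|r^q\|^2=\langle y,r^q\rangle\to R_q$, and therefore $\|\xi^q\|^2\to(1-\omega_q)R_q$.

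\begin{Lem}\label{lem-step}
Let $q<p$, and let $x^q$ be standard with $\sigma_q>0$. Suppose that $M_p\setminus M_q$ is negligible and that $S^p\setminus S$ consists of a set $U_p$ and $o(k)$ further indices. Suppose also that $\xi^q$ vanishes on $U_p$, and that each index of $U_p$ was exposed by a residual equal to $r^q+o(1)$. Define
\begin{equation}\label{par}
a_p=tf_p,\quad h_p=\frac{\sigma_p^2}{w_q},\quad d_p=1+a_p(1-\omega_q),\quad\omega_p=\frac{d_p}{d_p+a_ph_p},
\end{equation}
and $\zeta_p=\omega_p\sigma_p\sqrt{h_p}/d_p$, $\phi_p=(1-\omega_p)/\omega_q$. Then
\begin{align}
x^p&=x_{S\setminus M_q}+\omega_px_{M_q\setminus M_p}+\tau\zeta_p\mathbf 1_{U_p}+o(1),\label{xp}\\
r^p&=\omega_px_{M_p}-\phi_p\xi^q-\tau\zeta_p\mathbf 1_{U_p}+o(1).\label{rp}
\end{align}
In particular, $x^p$ is standard.
\end{Lem}

\begin{proof}
The definitions give
\begin{equation}\label{ident}
1-\omega_p=\frac{a_ph_p\omega_p}{d_p},\qquad \phi_p\sqrt{R_q}=a_p\zeta_p,\qquad \zeta_p^2=\frac{h_p\omega_p}{d_p^2}R_p .
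\end{equation}
Let $v$ and $r$ be the main terms of \eqref{xp} and \eqref{rp}. Restricting $v$ to $S^p$ changes it by $o(1)$. Since $|S^p\setminus S|=|M_p|$, we have $\tau^2|U_p|\to a_p$. So \eqref{model} gives $Av=v+\phi_pr^q+o(1)$. As $\phi_p\omega_q=1-\omega_p$, it follows that $y-Av=r+o(1)$. Moreover,
\[
\langle\hat r^q,r\rangle\to\omega_p\sigma_p\sqrt{h_p}-a_p\zeta_p(1-\omega_q)=\zeta_p .
\]
By \eqref{model}, $A^Tr$ is therefore $o(1)$ on $U_p$. It is $o(1)$ on $S\cap S^p$, where $r$ vanishes. On the remaining $o(k)$ indices of $S^p$ its main term has entries $O(\tau)$. Hence $(A^T(y-Av))_{S^p}=o(1)$. Because the singular values of $A_{S^p}$ are bounded below, $x^p=v+o(1)$.
\end{proof}

In the situation of Lemma \ref{lem-step} we call $x^p$ a \emph{successor} of $x^q$. The next lemma gives the correlation of the residual with the columns discarded earlier.

\begin{Lem}\label{lem-old}
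Suppose that $x^q$ is a successor of $x^{q-1}$, with $\sigma_q,a_q>0$, for $q=1,\ldots,p$, and that $U_1,\ldots,U_p$ are disjoint. Up to an error $o(1)$, the vector $A^Tr^p$ equals $\tau\langle\hat r^l,r^p\rangle$ on $J_l\setminus(U_1\cup\cdots\cup U_p)$, and it equals $\tau\sqrt{R_p}\,C_{q,p}$ on $U_q$, where
\begin{equation}\label{Cqp}
C_{q,p}=b_{q,p}-(-1)^{p-q}D_{q,p},\qquad b_{q,p}=\sqrt{\frac{R_p}{w_{q-1}}},\qquad D_{q,p}=\frac{\phi_{q+1}\cdots\phi_p\,R_q}{\sqrt{w_{q-1}R_p}} .
\end{equation}
\end{Lem}

\begin{proof}
By \eqref{rp}, $\xi^p$ is constant on each $U_q$ and zero elsewhere. So \eqref{model} gives the first claim. It also shows that the value on $U_q$ is $\tau\langle B,r^p\rangle$, where $B=\hat r^{q-1}+(\tau/a_q)\mathbf 1_{U_q}$.

Let $B'=B-x/\sqrt{w_{q-1}}$ and $q<l\le p$. Up to $o(1)$, the vector $r^l+\phi_lr^{l-1}$ is supported on $M_{q-1}\cup U_l$, and $B'$ vanishes on this set. Hence
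\[
\langle B',r^l\rangle=-\phi_l\langle B',r^{l-1}\rangle+o(1).
\]
Together with $\langle B,r^q\rangle\to0$ and $\langle x,r^l\rangle\to R_l$, this gives \eqref{Cqp}.
\end{proof}

\subsection{State evolution}

Put $s_0=\infty$ and $h_0=0$. For $p\ge1$, as long as $\sigma_{p-1}>0$, define $a_p,h_p,d_p,\omega_p$ by \eqref{par} with $q=p-1$, and let
\begin{equation}\label{sp}
s_p=\min\bigl\{s_{p-1},\sqrt{tw_{p-1}}\bigr\},\qquad\kappa_p=\kappa(a_p),\qquad H_p=t\sigma_p^2/s_p^2 .
\end{equation}
Write $\eta=\alpha/(1+\beta)$. We call step $p$ \emph{regular} if $\sigma_p>0$ and
\[
\text{(R1)}\ \ H_p(1+\kappa_p)<1,\qquad\text{(R2)}\ \ \eta^2H_p<\omega_p,\qquad\text{(R3)}\ \ \beta^2h_{p-1}<\alpha^2h_p\omega_p .
\]

\begin{Thm}\label{thm-se}
Suppose that the signals have profile $F$, and that $t\le4$, $\alpha\le1$ and $\eta\ge1/\sqrt2$. Let $p\ge1$, and let steps $1,\ldots,p-1$ be regular. Then $f_p\le f_{p-1}$, $\sigma_p\le\sigma_{p-1}$, and
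\begin{equation}\label{se}
F(s_p-)\le f_p\le F(s_p),\qquad\sigma_p^2=G(s_p)-s_p^2\bigl(F(s_p)-f_p\bigr).
\end{equation}
Moreover $\|r^p\|^2\to\omega_p\sigma_p^2$ and $\sigma_p^2\le\lim\|x^p-x\|^2\le6\sigma_p^2$.
\end{Thm}

For continuous $F$, \eqref{se} says that $f_p=F(s_p)$ and $\sigma_p^2=G(s_p)$. Then \eqref{par} and \eqref{sp} form a closed recursion for the pair $(s_p,\omega_p)$.

\medskip
\begin{proof}
We prove the following statement by induction.
\begin{quote}
$(I_p)$ The iterate $x^p$ is a successor of $x^{p-1}$, with $U_p=S^p\cap J_{p-1}$. For each $\varepsilon>0$, the sets $\{i\in M_p:X_i>s_p+\varepsilon\}$ and $\{i\in S\setminus M_p:X_i<s_p-\varepsilon\}$ are negligible.
\end{quote}
This implies the monotonicity claims, \eqref{se}, and the limit of $\|r^p\|^2$. By \eqref{xp}, the squared error tends to
\[
\sigma_p^2+(1-\omega_p)^2(\sigma_{p-1}^2-\sigma_p^2)+a_p\zeta_p^2 .
\]
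By \eqref{ident}, the last two terms are at most $t\sigma_p^2$ and $\sigma_p^2$, which gives the error bound.

Statement $(I_p)$ also gives $\sigma_p^2\le s_p^2f_p$. Hence $h_p\le H_p\le a_p$ and $h_p\le\omega_{p-1}$. In particular $d_p+a_ph_p\le1+a_p$, and so
\begin{equation}\label{om}
\max\Bigl\{1-\kappa_p\omega_{p-1},\ \frac1{1+a_ph_p}\Bigr\}\le\omega_p\le1-\kappa_ph_p .
\end{equation}

Now let $p\ge0$. Assume $(I_1),\ldots,(I_p)$ and that steps $1,\ldots,p$ are regular. Lemmas \ref{lem-step} and \ref{lem-old} describe $u^p$ on $S\cup J_0\cup\cdots\cup J_p$ up to $o(1)$. The \emph{score} of an index is $\sqrt k$ times the magnitude of its entry in this description. The $k$ indices of $J_p$ have score
\[
\Theta=\alpha\sqrt{tR_p}.
\]
We first show that all other false scores are below $\Theta$ by a fixed margin. There are four cases.

\emph{(a) Indices outside $U_1\cup\cdots\cup U_p$.} For $l<p$, the vector $\hat r^l$ is $o(1)$ on $U_p$. So $\langle\hat r^l,r^p\rangle^2\le R_p-a_p\zeta_p^2+o(1)$, and $a_p\zeta_p^2>0$.

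\emph{(b) The set $U_p$.} Its score is $(1+\beta)\sqrt t\,\zeta_p$. Since $h_p\le a_p$ and $h_p<1$,
\[
\frac{\zeta_p^2}{R_p}=\frac{h_p}{d_p(d_p+a_ph_p)}\le\frac{h_p}{1+h_p^2}<\frac12\le\eta^2 .
\]

\emph{(c) The set $U_{p-1}$, for $p\ge2$.} Its score is $\sqrt t\,|\alpha\sqrt{R_p}\,C_{p-1,p}-\beta\zeta_{p-1}|$. Both terms are nonnegative, so it suffices to show that each is less than $\alpha\sqrt{R_p}$. We have $\zeta_{p-1}^2\le h_{p-1}R_{p-1}$ and $R_p\ge h_p\omega_pR_{p-1}$. Thus (R3) handles the second term.

For the first, \eqref{ident} gives $C_{p-1,p}=b_{p-1,p}(1+a_p)/d_p$. With $\lambda=\sigma_p^2/\sigma_{p-1}^2\le1$,
\[
b_{p-1,p}^2=h_{p-1}\frac{\lambda d_p}{d_p+a_p\omega_{p-1}\lambda}\le h_{p-1}\frac{d_p}{1+a_p}.
\]
Since $d_p/(1+a_p)=1-\kappa_p\omega_{p-1}$, we get $C_{p-1,p}^2\le h_{p-1}/(1-\kappa_p\omega_{p-1})$. This is less than one, because \eqref{om} and (R1) at step $p-1$ give
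\[
h_{p-1}+\kappa_p\omega_{p-1}\le\kappa_{p-1}+(1-\kappa_{p-1}^2)h_{p-1}<1 .
\]

\emph{(d) The sets $U_q$ with $q\le p-2$.} By \eqref{ident} and \eqref{Cqp}, $D_{q,q}^2=h_q\omega_q$, and for $l>q$,
\[
D_{q,l}^2=(1-\omega_l)Z_l,\qquad\text{where}\quad Z_l=a_lD_{q,l-1}^2/d_l .
\]
Using $\kappa_{q+1}\le\kappa_q\le4/5$ and $\kappa_qh_q\le1-\omega_q$, we find
\[
Z_{q+1}=\frac{\kappa_{q+1}h_q\omega_q}{1-\kappa_{q+1}\omega_q}\le\frac{\omega_q(1-\omega_q)}{1-4\omega_q/5}\le\frac12 .
\]
For $l\ge q+2$ we have $Z_l=Z_{l-1}a_l(1-\omega_{l-1})/d_l\le\kappa_lZ_{l-1}$. Hence $Z_p\le\kappa_p/2$. Also $b_{q,p}^2\le\omega_pH_p$, because $tw_{q-1}\ge s_p^2$. The Cauchy--Schwarz inequality and (R1) now give
\[
C_{q,p}^2\le\Bigl(\sqrt{\omega_pH_p}+\sqrt{(1-\omega_p)\kappa_p/2}\Bigr)^2\le H_p+\frac{\kappa_p}2<\frac1{1+\kappa_p}+\frac{\kappa_p}2\le1 .
\]

We turn to the true indices, ignoring negligible sets. An index in $M_p$ has score $\alpha\omega_pX_i$, which exceeds $\Theta$ exactly when $X_i>\sqrt{tw_p}$. An index in $M_{p-1}\setminus M_p$ has score $(1+\beta)\omega_pX_i$, and an index in $S\setminus M_{p-1}$ has score at least $X_i$. In these last two cases $X_i\ge s_p-\varepsilon$. Their scores then exceed $\Theta$ by a fixed margin, by (R2) and by $\alpha^2\omega_pH_p<1$ respectively.

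Two observations turn scores into information about $S^{p+1}$.
\begin{itemize}
\item[(A)] A selected index has $|u_i^p|\ge\min_{j\in J_p}|u_j^p|\ge(\Theta-o(1))/\sqrt k$, by Lemma \ref{lem-exp}(i). So only $o(k)$ indices with score below $\Theta-\varepsilon$ are selected.
\item[(B)] Match $M_{p+1}$ one-to-one with $S^{p+1}\setminus S$. Each missed index has $|u^p_i|$ no larger than its partner. So if all false scores are at most a constant $\Theta'$, the vector $(|u^p|-\Theta'/\sqrt k)_+$ is $o(1)$ on $M_{p+1}$. The missed indices with score above $\Theta'+\varepsilon$ therefore form a negligible set.
\end{itemize}
Apply these with $\Theta'=\Theta$. All but $o(k)$ of the selected false indices lie in $J_p$, and $M_{p+1}\setminus M_p$ is negligible. The new cutoff for true indices is $\min\{s_p,\sqrt{tw_p}\}=s_{p+1}$. This proves $(I_{p+1})$.
\end{proof}

\begin{Cor}\label{cor-rate}
Under the assumptions of Theorem \ref{thm-se}, suppose that $\Psi_t\le\vartheta<1$ on $(0,\infty)$ and that steps $1,\ldots,2j$ are regular. Then $s_{2j+1}^2\le t\vartheta^j$ and $\sigma_{2j+1}^2\le\vartheta^j$.
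\end{Cor}

\begin{proof}
By \eqref{se}, $H_p(1+\kappa_p)\le\Psi_t(s_p)$. By \eqref{om}, $\omega_{p+1}+\kappa_p\omega_p\ge1$, so one of $\omega_p,\omega_{p+1}$ is at least $1/(1+\kappa_p)$. Hence
\[
s_{p+2}^2\le t\sigma_p^2(1+\kappa_p)\le\vartheta s_p^2 .
\]
Finally, $s_1^2=t$ and $t\sigma_p^2\le s_p^2$.
\end{proof}

\subsection{Finite convergence}

When few indices are missed, a restricted isometry argument in the style of \cite{Fou,SZZM} completes the recovery. Let $K=\lceil0.002k/t\rceil$. Apply Lemma \ref{lem-ds} with $r=0.064$, and take a union bound over the sets of $2K$ false indices. Since $r^2>0.004$, w.h.p.
\begin{equation}\label{rip}
\|A_{S\cup U}^TA_{S\cup U}-I\|\le\delta_0:=0.14\qquad\text{for all }U\text{ with }|U|\le2K .
\end{equation}
We add \eqref{rip} to the properties of the fixed sequence of matrices.

\begin{Thm}\label{thm-fin}
Under the assumptions of Theorem \ref{thm-se}, suppose that $F(0)=0$, $\beta\le\alpha/4$ and $a_p<0.002$. If $\beta>0$, suppose also that $M_{p+1}\setminus M_p$ is negligible. Then, for all large $n$, the error decreases geometrically from iteration $p$ on, at a rate independent of $n$, and $x^q=x$ for all large $q$.
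\end{Thm}

\begin{proof}
Let $\Sigma$ be the norm of the $K$ smallest entries of $x$ on $S$, with $\Sigma=\infty$ if $K>k$. Thus any $\Omega\subseteq S$ with $\|x_\Omega\|<\Sigma$ has $|\Omega|<K$. Put $E_q=\max\{\|x_{M_q}\|,\|x_{M_{q-1}}\|\}$ if $\beta>0$, and $E_q=\|x_{M_q}\|$ if $\beta=0$.

Since $f_p<0.002/t$ and $F(0)=0$, \eqref{se} gives $\liminf\Sigma>\sigma_p$. So $E_q<\Sigma$ for $q=p$ or $q=p+1$. We claim that
\begin{equation}\label{contr}
E_q<\Sigma\quad\Longrightarrow\quad\|x_{M_{q+1}}\|\le\tfrac34E_q .
\end{equation}

The normal equations and \eqref{rip} give $\|(x^q-x)_{S^q}\|\le\delta_0\|x^q-x\|$. Hence $\|x^q-x\|\le E_q/\sqrt{1-\delta_0^2}$. When $\beta>0$, the same bounds hold for $x^{q-1}$. Write $u^q=v+e$, where
\begin{align*}
v&=(1+\beta)x_{S^q}-\beta x_{S^{q-1}}+\alpha x_{M_q},\\
e&=(1+\beta)(x^q-x)_{S^q}-\beta(x^{q-1}-x)_{S^{q-1}}+\alpha\bigl((A^TA-I)(x-x^q)\bigr)_{\overline{S^q}} .
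\end{align*}
The vector $v$ vanishes outside $S$ and satisfies $|v_i|\ge(\alpha-\beta)|x_i|$.

Choose $\Delta\subseteq M_{q+1}$ and $U\subseteq S^{q+1}\setminus S$, both of size $\min\{K,|M_{q+1}|\}$. Then $\|u^q_\Delta\|\le\|u^q_U\|=\|e_U\|$, so
\[
(\alpha-\beta)\|x_\Delta\|\le\sqrt2\,\|e_{\Delta\cup U}\|\le\frac{\sqrt2\,(1+\alpha+2\beta)\delta_0}{\sqrt{1-\delta_0^2}}E_q .
\]
From $1+\beta\le\sqrt2\alpha$ and $\beta\le\alpha/4$ we get $(1+\alpha+2\beta)/(\alpha-\beta)<3.6$. Therefore $\|x_\Delta\|\le\frac34E_q<\Sigma$. This forces $|\Delta|<K$, so $\Delta=M_{q+1}$ and \eqref{contr} holds.

By induction, $E_q$ and the error decrease geometrically. Once $E_q$ is below the smallest nonzero magnitude of $x$, it is zero, and $x^q=x$.
\end{proof}

\section{Phase transitions of HBHTP}\label{sec-pt}

\subsection{Signals with arbitrary magnitudes}

We begin with a sufficient condition in terms of the profile.

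\begin{Thm}\label{thm-up}
Let $\beta=0$, $1/\sqrt2\le\alpha\le1$, $t\le4$ and $0<\vartheta<1$. Suppose that the signals have a profile $F$ such that
\[
\Psi_t(s)\le\vartheta\quad\text{and}\quad\alpha^2H(s)\bigl(1+tH(s)\bigr)<1\qquad\text{for all }s>0 .
\]
Then for each fixed $j$, w.h.p.\ $\min_{p\le2j+1}\|x^p-x\|^2\le7\vartheta^j$. If also $F(0)=0$, then w.h.p.\ $x^p=x$ for all large $p$.
\end{Thm}

\begin{proof}
Suppose that steps $1,\ldots,p-1$ are regular and $\sigma_p>0$. By \eqref{se}, $H_p\le H(s_p)$ and $a_p\le tF(s_p)$. So (R1) holds. Condition (R2) follows from $\omega_p\ge1/(1+tH_p)$, and (R3) is trivial. Thus every step is regular until $\sigma_p=0$, and at such a step $\|x^p-x\|\to0$. The first claim follows from Theorem \ref{thm-se} and Corollary \ref{cor-rate}.

Now let $F(0)=0$. Then $\sigma_p=0$ implies $f_p=0$, and $F(s)\to0$ as $s\to0$. So $a_p<0.002$ within a number of steps that depends only on $F$, $t$ and $\vartheta$. Theorem \ref{thm-fin} gives the second claim.
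\end{proof}

We next show that no choice of parameters avoids a trap below $2\sqrt2$. Put
\[
z_1=(1+2t)^{-1/2},\qquad z_2=(1+t)^{-1},
\]
so that $z_2<z_1$.

\begin{Thm}\label{thm-low}
Let $\alpha>0$, $0\le\beta\le1$ and $2<c<2\sqrt2$. Suppose that $\alpha\notin\{z_1,(1+\beta)z_1,(1+\beta)z_2\}$, which excludes at most three values of $c$. Then there are $k$-sparse unit signals such that, for each fixed $T$, w.h.p.\ $\|x^p-x\|>0.7$ for all $p\le T$.
\end{Thm}

\begin{proof}
Let $x$ have one large entry $x_1=\sqrt{1-\sigma^2}$ and $k-1$ small entries equal to $\sigma/\sqrt{k-1}$. Write $\kappa=\kappa(t)$ and $\omega_*=1/(1+\kappa)$. We have $1/\sqrt2<t<1$, and the inequality $t>1/\sqrt2$ is equivalent to $\omega_*<t$. For now take $\sigma^2=1/(1+t)$, so that $1/2<\sigma^2<t$.

The zero iterate is in \emph{state} $0$. An iterate is in state $l\ge1$ if it is a successor of an iterate in state $l-1$, and its support contains the large entry and $o(k)$ small entries. The error in any state is at least $\sigma-o(1)$. So it suffices to show that every iterate is in some state.

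In the rest of the proof, subscripts refer to states. Lemma \ref{lem-step} gives
\begin{equation}\label{flat}
\omega_1=\frac1{1+t\sigma^2},\qquad\omega_l=1-\kappa\omega_{l-1},\quad\phi_l=\kappa\quad(l\ge2).
\end{equation}
With our choice of $\sigma$, this yields $\omega_l=\omega_*$ for all $l\ge1$. Also $\zeta_1/\sqrt{R_1}=z_1$, and $\zeta_l/\sqrt{R_l}=z_2$ for $l\ge2$.

Since $\sigma^2<t$, the iterate $x^1$ is in state $1$. Afterwards $u_1^p\ge((1+\beta)\omega_1-\beta)x_1-o(1)$, which is bounded away from zero because $\omega_1>1/2$. All other entries of $u^p$ tend to zero, so the large entry is always selected.

In state $l\ge1$, measure scores in units of $\sqrt{tR_l}$. We apply Lemma \ref{lem-old} to the chain of successors leading to the current iterate. The scores are as follows, where $z=z_1$ for a false set of state $1$ and $z=z_2$ otherwise.
\begin{itemize}
\item The small entries have score $\alpha\sqrt{\omega_l/t}<\alpha$.
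\item The active set $U_l$ has score $(1+\beta)z$ on arrival. It has score $z$ when the support has just been repeated, up to $o(k)$ indices.
\item An inactive false index has score $\alpha|C|$, or $|\alpha C-\beta z|$ if it was dropped in the last iteration. On $U_q$ with $q<l$, the number $C$ is
\[
C_{1,l}=z_1\bigl(1-(-\kappa)^{l-1}\bigr),\qquad C_{q,l}=\omega_*\bigl(1-(-\kappa)^{l-q}\bigr)\quad(q\ge2).
\]
These lie in $(0,1)$, except that $C_{l-1,l}=1$ for $l\ge3$.
\item For any other false index, $C$ is the cosine between the current residual and the residual that exposed it. Call the index \emph{fresh} if these residuals agree up to $o(1)$. There are at least $k$ fresh indices of score $\alpha$. By \eqref{rp}, residuals of different states are not asymptotically parallel.
\end{itemize}

\emph{Case I: $\alpha<z_1$.} Apart from the large entry, $U_1$ always has the strictly highest score. The algorithm stays in state $1$.

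In the rem�ining cases $\alpha>z_1$. The algorithm spends one or two iterations in state $1$, according to the sign of $\alpha-(1+\beta)z_1$, and then moves to state $2$. Since $\beta z_1<\alpha$, the score of $U_1$ is below $\alpha$ from then on.

\emph{Case II: $\alpha>z_1$, $\beta>0$ and $(1+\beta)z_2<\alpha$.} In each state $l\ge2$ the active set has score below $\alpha$. For $l\ge3$, the set $U_{l-1}$ has score $\alpha-\beta z_2<\alpha$. So the fresh indices beat all other false indices and the small entries. The algorithm moves from state $l$ to state $l+1$ at every iteration.

\emph{Case III: $\alpha>z_1$, and either $\beta=0$ or $(1+\beta)z_2>\alpha$.} Decrease $\sigma$ slightly. This preserves $\sigma^2>1/2$ and all the strict inequalities for states $1,2,3$. By \eqref{flat} we now have $\omega_1>\omega_3>\omega_*$, and \eqref{Cqp} gives
\[
C_{2,3}=\sqrt{\omega_1/\omega_3}>1 .
\]
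First let $\beta=0$. In state $2$ the fresh indices have the highest score, so the algorithm moves to state $3$. There $U_2$ has the highest score, so the algorithm returns to state $2$. By Lemma \ref{lem-step}, the iterate is the same as before up to $o(1)$. The indices of the former set $U_3$ are now fresh again, and any selection of fresh indices leads to state $3$. Thus the algorithm alternates between states $2$ and $3$.

If $\beta>0$, then on arrival in state $2$ or $3$ the active set has the highest score, so the support is repeated once. At the next iteration the momentum term is $o(1)$, and the step is the same as for $\beta=0$. Again only states $2$ and $3$ recur.
\end{proof}

\begin{Cor}\label{cor-main}
For all $\alpha>0$ and $0\le\beta\le1$ we have $c^*(\alpha,\beta)\ge2\sqrt2$. Moreover,
\[
c^*(\alpha,0)=2\sqrt2\quad\text{for }1/\sqrt2\le\alpha\le0.97,\qquad\text{and}\qquad c^*(1,0)\le2.94 .
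\]
\end{Cor}

\begin{proof}
The lower bound is Theorem \ref{thm-low}. For every profile, $H(s)\le tF(s)\le t$. Hence
\[
\Psi_t\le\vartheta:=\frac{t(1+2t)}{1+t},
\]
and $\vartheta<1$ when $t<1/\sqrt2$, that is, when $c>2\sqrt2$. The second hypothesis of Theorem \ref{thm-up} holds if $\alpha^2t(1+t^2)<1$. This is true when $\alpha\le0.97$ and $c>2\sqrt2$, and also when $\alpha=1$ and $c>2.94$.

The number $\vartheta$ does not depend on the profile, and every sequence of signals has a subsequence with a profile. So each such $c$ is sufficient.
\end{proof}

\subsection{Signals with Gaussian entries}

Now let $x$ be independent of $A$, with $k$ nonzero entries that are independent standard normal variables before normalization. We condition on $x$. The profile is the distribution of the absolute value of a standard normal variable, so
\[
F'(s)=\sqrt{2/\pi}\,e^{-s^2/2},\qquad G(s)=F(s)-sF'(s).
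\]
The maximum of $\Psi_t$ is continuous and strictly increasing in $t$. Define $t_G$ and $c_G$ by
\[
\max_{s>0}\ \frac{t_GG(s)}{s^2}\cdot\frac{1+2t_GF(s)}{1+t_GF(s)}=1,\qquad c_G=\frac2{t_G}.
\]
We consider the parameter region
\begin{equation}\label{region}
0<\alpha\le1,\qquad0\le\beta\le\frac\alpha4,\qquad\frac1{\sqrt2}\le\frac{\alpha}{1+\beta}\le\frac45 .
\end{equation}

\begin{Thm}\label{thm-gauss}
We have $0.726<c_G<0.727$. For Gaussian signals and $(\alpha,\beta)$ satisfying \eqref{region}, the following hold.
\begin{itemize}
\item[(i)] If $c>c_G$, then w.h.p.\ $x^p=x$ for all large $p$. Any prescribed accuracy is reached w.h.p.\ within a bounded number of iterations.
\item[(ii)] There is $c_0<c_G$ such that, for $c_0<c<c_G$ and each fixed $T$, w.h.p.\ $\|x^p-x\|>0.6$ for all $p\le T$.
\end{itemize}
\end{Thm}

\begin{proof}
The numerical values below are direct evaluations of $F$ and $F'$.

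\emph{Step 1: the function $\Psi_t$.} Let $e(s)=sG'(s)/G(s)$. Since
\[
\frac1{e(s)}=\int_0^1v^2e^{s^2(1-v^2)/2}\,dv,
\]
the function $e$ decreases from $e(0+)=3$. In particular $H(s)/s$ is decreasing. We have $e(1)>2$ and $e(1.46)>1.8$. Also $\max_sG(s)/s^2<0.2141$; the maximum is attained where $e=2$, near $s=1.37$. Next,
\[
s(\log\Psi_t)'(s)=e(s)-2+\frac{tsF'(s)}{(1+tF(s))(1+2tF(s))}.
\]
This is positive for $s\le1$ and strictly decreasing for $s\ge1$, so $\Psi_t$ is unimodal. For $2.752\le t\le2.754$, it lies in $(0,0.023)$ at $s=1.40$ and is negative at $s=1.43$. So the maximizer lies in $(1.40,1.43)$, and the maximum is at most $1.0005\,\Psi_t(1.4)$. Since $\Psi_{2.752}(1.4)<0.9994$ and $\Psi_{2.754}(1.4)>1$, we obtain
\[
2.752<t_G<2.754 .
\]
This gives the bounds on $c_G$.

\emph{Step 2: conditions (R2) and (R3).} Let $t\le2.754$, and consider the closed recursion. We have $h_p\le H_p<0.59$, and so $\omega_p\ge1/(1+0.59t)>0.38$ by \eqref{om}. Condition (R2) always holds, because $0.64\cdot0.59\,(1+0.59t)<1$.

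Suppose that (R3) fails at step $p$. Then $h_{p-1}\ge16h_p\omega_p$, so $h_p<0.1<\omega_{p-1}$. This means that $\sigma_p<\sigma_{p-1}$. Hence $s_p^2=tw_{p-1}\ge H_{p-1}s_{p-1}^2$ and $h_p=H_p$. Since $H(s)/s$ is decreasing,
\[
h_p\ge H_{p-1}\frac{s_p}{s_{p-1}}\ge H_{p-1}^{3/2}\ge(16h_p\omega_p)^{3/2},\qquad\text{so}\qquad h_p\le(16\omega_p)^{-3}.
\]
With $\omega_p>0.38$ this gives $h_p<0.005$. Then $\omega_p>0.98$, and so $h_p<0.0003$.

The ratio $G(s)/(s^2F(s))$ is the mean of $v^2$ under the density proportional to $e^{-s^2v^2/2}$ on $[0,1]$. It therefore decreases in $s$, and it exceeds $1/5$ at $s=1.66>s_1$. Thus $a_p\le5h_p$. We conclude that
\begin{equation}\label{fail}
\text{if (R3) fails at step $p$, then}\quad a_p<0.002,\quad\omega_p>0.98,\quad s_p\ge\sqrt t\,\sigma_{p-1}.
\end{equation}

\emph{Step 3: proof of (i).} For $t<t_G$, condition (R1) always holds. If every step is regular, then $s_p\to0$ by Corollary \ref{cor-rate}, and Theorem \ref{thm-fin} applies at some fixed step.

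Otherwise let $p$ be the first irregular step, so that \eqref{fail} holds. In the proof of Theorem \ref{thm-se}, (R3) was used only to bound the term $\beta\zeta_{p-1}$ in case (c). So all false scores are at most
\[
\Theta'=\max\{\Theta,\ \beta\sqrt t\,\zeta_{p-1}\}.
\]
Outside a negligible set, the true indices of $S^p$ still have scores above $\Theta$ by a fixed margin. By \eqref{fail}, these scores are also at least $0.97\sqrt t\,\sigma_{p-1}$, whereas $\beta\zeta_{p-1}\le\sigma_{p-1}/4$. By observation (B), $M_{p+1}\setminus M_p$ is negligible. So Theorem \ref{thm-fin} applies again.

\emph{Step 4: proof of (ii).} Let $t$ be slightly larger than $t_G$. The largest solution $s_+$ of $\Psi_t(s)=1$ then lies in $(1.40,1.43)$. Put
\[
\kappa_+=\kappa(tF(s_+)),\qquad\omega_+=H(s_+)=\frac1{1+\kappa_+}>0.588 .
\]
We show that $s_p>s_+$ for all $p$. For $2.752\le t\le2.754$, the first six steps are given to within $0.001$ by the following table.
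\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$p$&1&2&3&4&5&6\\\hline
$s_p$&1.659&1.659&1.491&1.491&1.457&1.457\\\hline
$\omega_p$&0.414&0.705&0.550&0.613&0.580&0.593\\\hline
\end{tabular}
\end{center}
Let $v_p=\log(s_p/s_+)$. We claim that for all $p\ge5$,
\begin{equation}\label{cone}
v_p>0,\qquad\omega_p\le\omega_+(1+0.6v_p).
\end{equation}
The table gives this for $p=5$ and $p=6$, since $v_5=v_6>0.018$.

Since $e\ge1.8$ on $[s_+,1.46]$, we have $tG(s_p)\ge\omega_+s_+^2\exp(1.8v_p)$. So \eqref{cone} at step $p$ and \eqref{sp} imply
\[
v_{p+1}\ge0.6v_p>0 .
\]
Now assume \eqref{cone} at steps $p-1$ and $p$. If $s_{p+1}<s_p$, then $h_{p+1}=H(s_{p+1})\ge\omega_+(1-0.2v_{p+1})$. By \eqref{om},
\[
\omega_{p+1}\le1-\kappa_+\omega_+(1-0.2v_{p+1})\le\omega_+(1+0.2v_{p+1}).
\]
If $s_{p+1}=s_p$, then $\omega_{p+1}=1-\kappa_p\omega_p$. We use \eqref{om} and $1-\kappa_p\le(1-\kappa_p^2)\omega_+$ to get
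\[
\omega_{p+1}\le1-\kappa_p+\kappa_p^2\omega_{p-1}\le\omega_+(1+0.6\kappa_p^2v_{p-1})\le\omega_+(1+0.6v_{p+1}).
\]
The last inequality holds because $\kappa_p^2<0.6$ and $v_{p+1}=v_p\ge0.6v_{p-1}$. This proves \eqref{cone}.

Since $s_p>s_+$, condition (R1) holds at every step. By Step 2, so do (R2) and (R3). Theorem \ref{thm-se} now gives $\lim\|x^p-x\|^2\ge G(1.4)>0.41$ for every fixed $p$.
\end{proof}

\section{Conclusions}\label{sec-con}

In the sparse limit with noiseless Gaussian measurements, the best constant that HBHTP with momentum in $[0,1]$ achieves for all fixed signals is $2\sqrt2$, and momentum is not needed to attain it. For Gaussian signals the constant is $0.726\ldots$ throughout the region \eqref{region}, with or without momentum. Both constants come from one effect: the false indices in the support raise the effective noise variance by the factor $1+\kappa(tF(s))$ in \eqref{Psi}.

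Several cases remain open. The upper bound for arbitrary signals is proved only for $\beta=0$, and for $\alpha=1$ it leaves the gap between $2\sqrt2$ and $2.94$. The pair $(\alpha,\beta)=(1.7,0.7)$ tuned in \cite{SZZM} is covered only by the lower bound. The failure statements concern a bounded number of iterations. Finally, the results do not address a fixed ratio $m/n$, where the experiments of \cite{SZZM} show a gain from momentum.

\end{document}
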